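# A Universal Pólya Urn with Removal, with Applications to Adaptive Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limit theory of generalized Pólya urns, and of the response-adaptive designs built on them, rests on the Perron–Frobenius theorem. Zhang (2016) extended it to urns from which balls may be removed, provided that a draw does not, on average, remove balls of the other types. We determine what can happen without this proviso. For each $K\ge2$ we construct one urn, with finitely many types and a fixed integer replacement matrix, in which the proportions of $K$ distinguished types can be made to follow any continuous random path in the simplex, almost surely, up to a time change and a vanishing error. Only the initial composition depends on the path. In particular, every probability measure on the simplex occurs as the law of the limit, and every continuum occurs as the limit set. For integer initial compositions the strong law is undecidable. As an application, we show that a single urn design with fixed adding rules attains every limiting allocation that any response-adaptive procedure with binary responses can attain. These limits are exactly the Baire class one functions of the success probabilities.

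## 1. Introduction

Generalized Pólya urns are a basic model of reinforcement, and they underlie many response-adaptive designs in clinical trials (Hu and Rosenberger, 2006). An urn with $d$ types of balls evolves according to
$$
\mathbf Y_n=\mathbf Y_{n-1}+\mathbf X_n\mathbf D_n,\qquad 
\mathsf P(X_{n,i}=1\mid\mathscr F_{n-1})=\frac{Y_{n-1,i}^+}{\sum_jY_{n-1,j}^+}. \tag{1.1}
$$
Here $\mathbf Y_n$ is the composition, the coordinate vector $\mathbf X_n$ records the type drawn, and the matrix $\mathbf D_n$ is the adding rule. Put $\mathbf N_n=\mathbf X_1+\dots+\mathbf X_n$. As in Zhang et al. (2011) and Zhang (2016), counts may be fractional or negative, and a type with a negative count is not drawn until its deficit has been repaid. If no count is positive, the type is chosen uniformly.

For nonnegative adding rules, the asymptotics are governed by the spectrum of the mean matrix; see Athreya and Karlin (1968), Janson (2004), Bai and Hu (2005) and Laruelle and Pagès (2013). Urns with removal were listed as an open problem by Hu and Rosenberger (2006, p. 158). Zhang (2016) attacked this problem by stochastic approximation. In the homogeneous case his Theorem 4.1 reads as follows.

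**Theorem 1.1.** *Let the adding rules be i.i.d. and square integrable, with mean $\mathbf H$ satisfying*
$$H_{ij}\ge0\quad\text{for } i\ne j. \tag{1.2}$$
*Suppose that $\mathbf H$ has a simple eigenvalue $\alpha>0$, larger than the real parts of the others, with positive left and right eigenvectors. Then $\mathbf N_n/n\to\mathbf v$ and $\mathbf Y_n/n\to\alpha\mathbf v$ a.s., where $\mathbf v$ is the left eigenvector whose entries sum to one.*

Zhang also found the order and form of the fluctuations. Under these hypotheses the limit is nonrandom, independent of $\mathbf Y_0$, and algebraic in the entries of $\mathbf H$. The later work on removal known to us restricts the signs as well. Janson (2024) allows removal of the drawn colour in triangular urns. Popov, Shcherbakov and Volkov (2022) treat purely competitive interactions, with counts stopped at zero.

The purpose of this paper is to describe the first-order behaviour of (1.1) when no sign condition is imposed. We find that every behaviour occurs, already for one fixed matrix. Urns with a nonlinear drawing rule are known to have complicated dynamics (Benaïm, 1999), but there the dynamics is supplied by the choice of an urn function. In (1.1), one ball is drawn in proportion to the balls present, and a fixed row is added.

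The result also determines which allocations an urn design can target. General targets are usually reached by inserting parameter estimates into the adding rule (Zhang, Hu and Cheung, 2006). We show that, with removal, fixed adding rules reach everything that can be reached at all.

The proof makes a vanishing fraction of the urn carry out a computation and steer the rest. Several ingredients come from other fields:

- simulation of automata by piecewise linear recurrences (Siegelmann and Sontag, 1995);
- storage of an infinite sequence in the bias of a coin (Siegelmann, 1999);
- computation by random reaction systems despite finitely many errors (Soloveichik et al., 2008; Cummings, Doty and Soloveichik, 2016);
- scheduling of reactions by an oscillator (Vasić, Soloveichik and Khurshid, 2020).

Universality statements of a similar kind are known for differential equations (Bournez and Pouly, 2020) and cellular automata (Hellouin de Menibus and Sablik, 2018). The reaction systems just cited use rates that are products of counts, which (1.1) does not provide. Our main new ingredient is a random clock that works without products. It recovers from every failure, and it amplifies a single ball into a macroscopic pulse of calibrated size.

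Section 2 states the theorems and their consequences for adaptive designs. Section 3 studies the clock. Section 4 constructs the urn and proves the main theorem. The Appendix contains basic estimates for jump processes and the construction of the automata.

Throughout, vectors are row vectors, positive parts are taken coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\mathbb N=\{0,1,\dots\}$. We fix $K\ge2$ and write $\Delta$ for the simplex of probability vectors in $\mathbb R^K$. Constants $C$ may change from line to line. The constants in almost sure $O(\cdot)$ bounds may be random.

## 2. Universality theorems

A *homogeneous urn design* for $K$ treatments consists of a map $\pi:\{1,\dots,d\}\to\{1,\dots,K\}$ and two $d\times d$ matrices $\mathbf D^0,\mathbf D^1$. When type $i$ is drawn, the patient receives treatment $\pi(i)$. The response $\xi$ equals $1$ with probability $p_{\pi(i)}$ and $0$ otherwise, and row $i$ of $\mathbf D^\xi$ is added to the urn. This is model (1.1) with bounded i.i.d. adding rules.

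Let $A_{n,k}$ be the number of patients given treatment $k$ among the first $n$, so that $\mathbf A_n/n\in\Delta$. For $\mathbf p=(1,\dots,1)$ the design is an urn with the deterministic replacement matrix $\mathbf D^1$.

A sequence $(\mathbf a_n)$ *traces* a curve $\boldsymbol\gamma:[0,\infty)\to\Delta$ if there is a nondecreasing sequence $s_n\to\infty$ such that
$$\sup_{s_n\le s\le s_{n+1}}\|\mathbf a_n-\boldsymbol\gamma(s)\|\to0 .$$
The sequence and the curve then have the same limit points. A time change is unavoidable, because $\mathbf A_n/n$ moves by $O(1/n)$ at each step.

**Theorem 2.1.** *There exist a homogeneous urn design with integer matrices and $\pi(k)=k$ for $k\le K$, a positive integer $\alpha$, and vectors $\mathbf Y^{(0)},\mathbf Y^{(1)},\mathbf Y^{(2)}\in\mathbb N^d$ with the following property.*

*Let $\boldsymbol\gamma:[0,\infty)\times[0,1]^K\to\Delta$ be any random continuous function. Then there are $\kappa\in\mathbb N$ and $\theta\in[0,1/2]$ such that, for every $\mathbf p\in[0,1]^K$, the urn started from*
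$$\mathbf Y_0=\mathbf Y^{(0)}+\kappa\mathbf Y^{(1)}+\theta\mathbf Y^{(2)} \tag{2.1}$$
*satisfies the following almost surely.*

*(i) $N_{n,i}/n\to0$ for $i>K$, and $(\mathbf Y_n-\alpha\mathbf N_n)/n\to\mathbf 0$.*

*(ii) $\mathbf A_n/n$ traces $\tilde{\boldsymbol\gamma}(\cdot,\mathbf p)$, where $\tilde{\boldsymbol\gamma}$ is defined on the probability space of the urn and has the same law as $\boldsymbol\gamma$.*

*One value of $\kappa$ serves for all $\boldsymbol\gamma$. Alternatively, if $\boldsymbol\gamma$ is nonrandom and computable, one can take $\theta=0$ and compute $\kappa$ from a program for $\boldsymbol\gamma$.*

Here *computable* means that an algorithm gives the values at rational points to any accuracy, together with a modulus of continuity on each $[0,i]\times[0,1]^K$.

The next theorem characterizes the limiting allocations. By a *response-adaptive design* we mean any rule that assigns each patient on the basis of earlier assignments, earlier responses and auxiliary randomness whose law does not depend on $\mathbf p$.

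**Theorem 2.2.** *Let $\Theta\subset[0,1]^K$, and let $\mu_{\mathbf p}$, $\mathbf p\in\Theta$, be probability measures on $\Delta$. The following are equivalent.*

*(a) For some response-adaptive design, $\mathbf A_n/n$ converges in distribution to $\mu_{\mathbf p}$ for every $\mathbf p\in\Theta$.*

*(b) The map $\mathbf p\mapsto\mu_{\mathbf p}$ is the pointwise limit on $\Theta$ of a sequence of continuous maps from $[0,1]^K$ to the probability measures on $\Delta$, in the weak topology.*

*(c) For some initial composition (2.1) of the urn in Theorem 2.1, and every $\mathbf p\in\Theta$, $\mathbf A_n/n$ converges a.s. to a random vector with law $\mu_{\mathbf p}$.*

*In particular, the nonrandom limiting allocations on $(0,1)^K$ are exactly the $\Delta$-valued functions of Baire class one.*

Thus the same adding rules can target the Neyman allocation, any other continuous allocation, or the discontinuous allocation that gives all the weight to the best treatments. For deterministic urns we obtain the following.

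**Corollary 2.1.** *Consider the urn with the fixed integer replacement matrix $\mathbf H=\mathbf D^1$.*

*(a) Every probability measure on $\Delta$ is, for some $\mathbf Y_0\ge\mathbf 0$, the law of the a.s. limit of $(Y_{n,1},\dots,Y_{n,K})/(\alpha n)$.*

*(b) A subset of $\Delta$ is, for some $\mathbf Y_0\ge\mathbf 0$, a.s. the set of limit points of $\mathbf A_n/n$ if and only if it is nonempty, compact and connected.*

*(c) A point of $\Delta$ is the a.s. limit of $\mathbf A_n/n$ for some $\mathbf Y_0\in\mathbb N^d$ if and only if it is the limit of a computable sequence of rational points of $\Delta$.*

*(d) No algorithm decides, given $\mathbf Y_0\in\mathbb N^d$, whether $\mathbf Y_n/n$ converges a.s. This remains true when the probability of convergence is known to be $0$ or $1$.*

**Remark 2.1.** Part (c) rules out a general central limit theorem, even when the strong law holds. Take a limit with first coordinate $\rho=\sum_{i\in\mathcal H}2^{-i}$, where $\mathcal H\subset\{1,2,\dots\}$ is the halting set. Then $c_n(A_{n,1}/n-\rho)$ is not tight for any computable $c_n\to\infty$. Otherwise the medians of $A_{n,1}/n$ would compute $\rho$ to within $C/c_n$.

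**Remark 2.2.** The theorems describe what is possible in the limit and do not give a practical design. The number of types is large, and the automata inside the urn make only about $\log\log n$ steps during $n$ draws. The proof uses the convention of (1.1) that deficits are remembered. It does not cover urns whose counts are reset to zero.

We now derive Theorem 2.2 and Corollary 2.1 from Theorem 2.1.

**Proof of Theorem 2.2.** Clearly (c) implies (a). Under any design, each probability $\mathsf P(\mathbf A_n=\mathbf a)$ is a polynomial in $\mathbf p$. Hence (a) implies (b).

Assume (b), with approximating maps $\mathbf p\mapsto\mu^m_{\mathbf p}$, $m\in\mathbb N$. By the theorem of Blackwell and Dubins (1983), one probability space carries random vectors $\mathbf Z_\mu$ of law $\mu$, for all probability measures $\mu$ on $\Delta$, such that for each fixed $\mu_0$ the map $\mu\mapsto\mathbf Z_\mu$ is a.s. continuous at $\mu_0$.

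For each $m$, triangulate $[0,1]^K$ so finely that $\mu^m_{\mathbf p}$ varies by at most $2^{-m}$ in Prokhorov distance on each cell. Put $\boldsymbol\gamma(m,\mathbf p)=\mathbf Z_{\mu^m_{\mathbf p}}$ at the vertices. Interpolate linearly, first in $\mathbf p$ and then in the time variable. For each $\mathbf p\in\Theta$ we have $\boldsymbol\gamma(s,\mathbf p)\to\mathbf Z_{\mu_{\mathbf p}}$ a.s., so Theorem 2.1 gives (c).

The last assertion follows by passing to means in one direction and to point masses in the other. $\square$

**Proof of Corollary 2.1.** For (a), use a constant random curve.

In (b), necessity holds because the increments of $\mathbf A_n/n$ tend to zero. Conversely, a compact connected set contains, for each $m$, a $1/m$-dense closed chain through a given point with steps at most $1/m$. Use the polygonal curve that runs through these chains in turn.

In (c), necessity holds because $\mathsf E\mathbf A_n/n$ is a computable rational sequence. For sufficiency, interpolate the given sequence linearly.

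For (d), associate with a Turing machine the computable curve that moves back and forth between two vertices of $\Delta$, once per machine step, and stops when the machine halts. The corresponding urn converges a.s. if the machine halts and diverges a.s. otherwise. $\square$

## 3. A random clock

Consider the Markov jump process $(a,b,u,v)$ on $\mathbb N^4$, started from $(1,0,0,0)$, with the following transitions.

| Transition | Rate |
|---|---|
| $a\to a+1$ | $a$ |
| $b\to b+1$ (a *seeding*) | $(1-b-u)^+$ |
| $b\to b+1$ | $(8b-u)^+$ |
| $b\to b-1$ | $6b$ |
| $(u,v)\to(u+1,v+1)$ (a *firing*) | $(b+1-a)^+$ |
| $u\to u+1$ | $6u$ |
| $u\to u-1$ | $8(u-8b)^+$ |
| $v\to v-1$ | $v$ |

The rates grow at most linearly, so there is no explosion. The coordinate $a$ is a Yule process, and
$$e^{-t}a(t)\to W\in(0,\infty)\quad\text{a.s.} \tag{3.1}$$

Informally, $b$ grows from a single seed until it overtakes $a$. This releases a pulse of $u$ and $v$. Then $b$ dies out, $u$ dies out, $b$ starts again, and finally $v$ dies out. So $b$ and $v$ vanish alternately for long periods, and one of them is always large.

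Let $t_1$ be the first time at which $b=a$. After $t_j$, wait until $(b,u)=(0,0)$, and let $t_{j+1}$ be the next time at which $b=a$. The interval $[t_j,t_{j+1})$ is *cycle $j$*. Put $a_j=a(t_j)$ and $L_j=\log a_j$. There is no firing while $b<a$, so $(a,b,u)=(a_j,a_j,0)$ at time $t_j$.

**Proposition 3.1.** *There are positive constants $T,w,C$ such that a.s. all the $t_j$ are finite and, for all large $j$, the following hold. Write $M=a_j$, $L=L_j$ and $S=t_{j+1}-t_j$, and measure time from $t_j$.*

*(C1) $3L/2\le S\le3L$, $a_{j+1}\ge M^2$, and $b+u+v\le Ca$ on $[0,S]$.*

*(C2) $v\ge M^{1/4}$ on $[T,2L/3]$, and $b\ge M^{1/4}$ on $[0,T]\cup[2L/3,S]$.*

*(C3) $b=0$ on $[L/5,2L/5]$, and $v=0$ on $[5L/4,3L/2]$. All seedings of the cycle occur in $[2L/5,2L/3]$.*

*(C4) All firings of the cycle occur in $[0,T]$, and their times $s_i$ satisfy $|M^{-1}\sum_ie^{-s_i}-w|\le CM^{-1/4}$.*

**Proof.** *Step 1: every cycle ends.* As long as $u=0$, the coordinate $b$ is a linear birth and death process with individual rates $8$ and $6$, restarted at rate $1$ after each extinction. Such a process eventually grows like a positive multiple of $e^{2t}$. By (3.1), from any state with $u=0$ a firing occurs a.s.

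Suppose next that $b,u\ge1$. Then $u$ cannot reach $0$ before $b$ does. For $f=b/u$, firings only decrease $f$, and the generator satisfies
$$
\mathcal Lf\le\frac{(8b-u)^+}{u}-6f-\frac{6b}{u+1}+\mathbb I\{u>8b\}\frac{8(u-8b)b}{u(u-1)}\le8f-6f-3f=-f .
$$
We used that the first and last terms are each at most $8f$ and are never both positive. Thus $e^tf$, stopped when $b=0$, is a nonnegative supermartingale.

On the event that $b$ never vanishes, we therefore have $b/u\to0$. The births of $b$ then stop and $b$ dies out, so this event is null. Once $b=0$, the coordinate $u$ is a subcritical birth and death process and dies out while $b$ stays at $0$. Hence all the $t_j$ are finite. By nonexplosion, $t_j\to\infty$ and $a_j\to\infty$.

The process $(a,b,u)$ is not influenced by $v$. Regard $v$ as a population of individuals with independent exponential lifetimes. Call cycle $j$ *good* if (C1)–(C4) hold when $v$ counts only the individuals born in that cycle. In Steps 2–4 we condition on the past at $t_j$ and use this meaning of $v$. We fix a small $\delta>0$ and show that, for large $M$, the cycle is good outside an event of probability $CM^{-\delta^2}$.

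*Step 2: the pulse.* Let $(\bar a,\bar b,\bar u,\bar v)$ solve
$$
\dot a=a,\quad \dot b=(8b-u)^+-6b,\quad \dot u=(b-a)^++6u-8(u-8b)^+,\quad \dot v=(b-a)^+-v
$$
from $(1,1,0,0)$. Then $\bar b(s)\ge e^{-6s}$. Initially $\bar b$ has slope $2$ and $\bar a$ has slope $1$, so $\bar b>\bar a$ for small $s>0$. It follows that $\bar u(s),\bar v(s)>0$ for all $s>0$.

As in Step 1, the derivative of $\log(\bar b/\bar u)$ is at most $8-6-6=-4$. Hence $\bar b/\bar u\to0$, and eventually $\bar b$ decays like $e^{-6s}$. Fix $T$ with $\bar u(T)>100\,\bar b(T)$ and $\bar b(T)<1/2$, and put
$$w=\int_0^Te^{-s}(\bar b-\bar a)^+\,ds>0 .$$

Apply Lemma A.2, with the number of firings as an extra coordinate. Outside an event of probability $CM^{-1/2}$, the process divided by $M$ stays within $M^{-1/4}$ of its fluid limit on $[0,T]$. Integration by parts gives the estimate in (C4) for the firings in $[0,T]$. The bounds in (C1) and (C2) hold on $[0,T]$. At time $T$, each of $b,u,v$ lies between two positive constant multiples of $M$, and
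$$u(T)\ge100\,b(T),\qquad b(T)\le M/2. \tag{3.2}$$

*Step 3: decay.* Let $\tau$ be the first time after $T$ at which $u<8b$ or $u=0$. On $[T,\tau]$ there are no seedings, no births of $b$ and no firings. The three processes
$$b,\qquad Z=u+16b,\qquad v$$
have drifts $-6b$, $-2Z$ and $-v$, and each has jump rate at most a constant times its value. We work on the event where the conclusions of Lemma A.1 hold for $b$ and $Z$ up to $\tau$, and at all times for the survivors among the $v(T)$ individuals. Its complement has probability at most $CM^{-\delta}$.

For $T\le s\le\tau\wedge(L/5)$ we have
$$b(s)\le\tfrac32b(T)e^{-2(s-T)}.$$
Indeed, this follows from Lemma A.1(b) within its range. Beyond that range $b\le CM^\delta$ by monotonicity, while the right side is at least of order $M^{3/5}$. On the same interval, (3.2) gives
$$Z(s)\ge\tfrac12Z(T)e^{-2(s-T)}\ge58\,b(T)e^{-2(s-T)}>24\,b(s),$$
that is, $u>8b$. Therefore $\tau>L/5$.

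By Lemma A.1(a), $b(L/5)=0$. So $b=0$ and $Z=u$ on $[L/5,\tau]$. The two bounds of Lemma A.1 for $Z$ now show that
$$\tau=L/2+O(\delta L),\qquad (b,u)(\tau)=(0,0),\qquad Z\le CM\ \text{ on }[T,\tau]. \tag{3.3}$$
Here and in Step 4, $O(\delta L)$ has an absolute constant once $M$ is large. Likewise, at least $M^{1/4}$ of the $v(T)$ individuals are alive at time $2L/3$, and none at time $5L/4$.

*Step 4: regrowth.* On $[\tau,S]$ we have $u=0$ and $b\le a$, and there are no firings. For $f(b)=1/(b+9)$,
$$\frac{\mathcal Lf}{f}=-\frac1{10}\quad(b=0),\qquad \frac{\mathcal Lf}{f}=-\frac{2b(b+2)}{(b+8)(b+10)}\le-\frac1{20}\quad(b\ge1).$$
Let $\sigma$ be the first time after $\tau$ at which $b=\lceil M^\delta\rceil$. Optional stopping gives
$$\mathsf P(\sigma-\tau>40\delta L)\le(M^\delta+10)e^{-2\delta L}\le CM^{-\delta}.$$

Apply Lemma A.1 to $b$ from time $\sigma$ until it hits $0$ or $a$, and to $a$ from time $0$. Outside an event of probability $CM^{-\delta^2}$, (3.3) yields
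$$\log b(s)=2s-L+O(\delta L)\quad(\sigma\le s\le S),\qquad \log a(s)=L+s+O(1).$$
Hence $S=2L+O(\delta L)$, and $\log b\ge L/3-O(\delta L)$ on $[2L/3,S]$. For small enough $\delta$, all of (C1)–(C4) follow.

*Step 5: finitely many failures.* A good cycle at least squares $a_j$. By considering the first bad cycle, we see that the conditional probability at $t_j$ that some cycle $i\ge j$ is bad is at most
$$C\sum_{i\ge0}a_j^{-2^i\delta^2}.$$
This tends to $0$, so a.s. only finitely many cycles are bad.

The individuals of $v$ born in those cycles eventually die, and those born in a good cycle die within it. Hence the two meanings of $v$ agree for large $j$. $\square$

## 4. The universal urn

### 4.1. A programmable recurrence

The clock will drive a recurrence
$$\mathbf x_{j+1}=\boldsymbol\phi(\mathbf x_j,\mathbf R_j)^+\mathbf B \tag{4.1}$$
on integer vectors. Here $\mathbf B$ is an integer matrix, and $\boldsymbol\phi=(\phi_0,\phi_1,\dots)$ is a finite vector of affine forms with integer coefficients. The inputs $\mathbf R_j=(R_{j,-1},R_{j,0},\dots,R_{j,K})$ are i.i.d., with independent Bernoulli coordinates of means
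$$\tfrac12,\quad \frac{\theta}{1+\theta},\quad p_1,\ \dots,\ p_K. \tag{4.2}$$

A *table* is a pair $(\nu,\psi)$, where $\psi$ maps $\{0,1\}^\nu\times\{0,1/\nu,\dots,1\}^K$ to nonempty words in the letters $1,\dots,K$. A *plan* is a sequence of tables $(\nu_m,\psi_m)_{m\ge1}$ with $\nu_m\ge m^4$. The following is proved in Appendix B.

**Proposition 4.1.** *One can choose $\mathbf B$, and forms $\boldsymbol\phi$ depending on a parameter $\kappa\in\mathbb N$, with the following properties.*

*(P1) The linear part of $\boldsymbol\phi$ does not depend on $\kappa$, and $\boldsymbol\phi(\mathbf 0,\mathbf 0)=\boldsymbol\phi'+\kappa\boldsymbol\phi''$ for nonnegative integer vectors $\boldsymbol\phi',\boldsymbol\phi''$.*

*(P2) At every step $j$ after the first, exactly one of $\phi_0,\dots,\phi_K$ equals $0$ and the others equal $1$. Its index $\omega_j$ is called the letter printed.*

*(P3) Certain coordinates of $\mathbf x$ and $\boldsymbol\phi$ form a closed subsystem, the source, which does not involve $\kappa$ and has $R_{j,-1}$ as its only input. There is a measurable function $U\in\{0,1\}^\infty$ of the trajectory of the source, unaffected by deleting an initial segment, whose law has no atoms for any initial state.*

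*(P4) For every plan there are $\kappa$ and $\theta\in[0,1/2]$ such that, for every $\mathbf p$ and every initial state, the following holds a.s. Apart from a finite initial segment, the nonzero letters printed form the concatenation of the words*
$$\psi_m(U_1,\dots,U_{\nu_m};\hat{\mathbf p}_m),\qquad m=m_0,m_0+1,\dots,$$
*for some $m_0$ and some $\hat{\mathbf p}_m$ with $\|\hat{\mathbf p}_m-\mathbf p\|\le\nu_m^{-1/4}$. One $\kappa$ serves for all plans. For a computable plan one can instead take $\theta=0$ and compute $\kappa$ from a program for it.*

### 4.2. Construction

We use a form of the Athreya–Karlin embedding. Let $\mathbf Z(t)$ be a jump process on an integer lattice with $d$ transitions. Suppose that transition $i$ occurs at rate $\lambda_i(\mathbf Z)^+$, where $\lambda_i$ is affine, and moves $\mathbf Z$ by an integer vector $\mathbf J_i^\xi$, where $\xi$ is a fresh Bernoulli$(p_{\pi(i)})$ variable.

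Observed at the transition times, $\mathbf Y=\alpha(\lambda_1(\mathbf Z),\dots,\lambda_d(\mathbf Z))$ is then exactly a homogeneous urn design, with
$$D^\xi_{il}=\alpha\big(\lambda_l(\mathbf J_i^\xi)-\lambda_l(\mathbf 0)\big). \tag{4.3}$$
The constant terms of the $\lambda_l$ affect only $\mathbf Y_0$.

Our process has the following coordinates:

- populations $g_1,\dots,g_K$;
- clock variables $a,b_0,\dots,b_K,u,v$, with $b=\sum_kb_k$;
- a pointer $\mathbf h=(h_0,\dots,h_K)$, which is a coordinate vector;
- bits $\mathbf r=(r_{-1},r_0,\dots,r_K)$;
- registers $\mathbf x$, $\mathbf y$, $\mathbf z$, where $\mathbf y$ and $\mathbf z$ are indexed like $\boldsymbol\phi$.

The transitions are listed below. A row containing $\pm$ stands for two transitions. The integer $\alpha$ is fixed in the proof of Proposition 4.2.

| Affine form $\lambda$ | Jump | Range |
|---|---|---|
| $g_k$ | $g_k\to g_k+1$ | $1\le k\le K$ |
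| $a$ | $a\to a+1$ | |
| $h_k-b-u$ | $b_k\to b_k+1$ | $0\le k\le K$ |
| $8b_k-u$ | $b_k\to b_k+1$ | $0\le k\le K$ |
| $6b_k$ | $b_k\to b_k-1$ | $0\le k\le K$ |
| $b_k+1-a$ | $u$, $v$ and, if $k\ge1$, $g_k$ increase by 1 (a *$k$-firing*) | $0\le k\le K$ |
| $6u$ | $u\to u+1$ | |
| $8(u-8b)$ | $u\to u-1$ | |
| $v$ | $v\to v-1$ | |
| $h_k-y_l$ | the pointer moves from $k$ to $l$ | $0\le k\ne l\le K$ |
| $1-r_k-b$ | $r_k\to r_k+\xi$ | $1\le k\le K$ |
| $r_k-b$ | $r_k\to r_k+\xi-1$ | $1\le k\le K$ |
| $1-r_{-1}-b$ | $r_{-1}\to r_{-1}+1$ | |
| $\theta-r_0-b$ | $r_0\to r_0+1$ | |
| $r_k-b$ | $r_k\to r_k-1$ | $k=-1,0$ |
| $[\pm(\phi_i(\mathbf x,\mathbf r)-z_i)-v]/\alpha$ | $z_i\to z_i\pm1$ | all $i$ |
| $[y_i-v]/\alpha$ | $y_i\to y_i-1$ | all $i$ |
| $[z_i-y_i-b]/\alpha$ | $y_i\to y_i+1$ | all $i$ |
| $[\pm((\mathbf y\mathbf B)_i-x_i)-b]/\alpha$ | $x_i\to x_i\pm1$ | all $i$ |

The first row gives the types $1,\dots,K$. For $1\le k\le K$, type $k$ and the two transitions of $r_k$ are assigned to treatment $k$. All other types are assigned to treatment 1.

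Initially $a=h_0=1$ and $\mathbf z=\boldsymbol\phi(\mathbf 0,\mathbf 0)$, and all other coordinates are zero. By (P1), the matrices (4.3) are integer matrices independent of $\kappa$ and $\theta$, and $\mathbf Y_0$ has the form (2.1).

The variables $b_k,u,v,y_i$ stay nonnegative, the bits stay in $\{0,1\}$, and $\mathbf h$ stays a coordinate vector. A seeding requires $b=0$, so at most one $b_k$ is nonzero at any time. Summing rates over $k$ shows that $(a,b,u,v)$ is the clock of Section 3 and is not influenced by the other coordinates.

We may therefore construct the clock first, then the bits, registers and pointer, and finally the $g_k$. A seeding goes to the $b_k$ indicated by the pointer.

### 4.3. Convergence results

Let $\mathbf x_j$ be the value of $\mathbf x$ at time $t_{j+1}$.

**Proposition 4.2.** *There is an integer $\alpha\ge2$ such that, for all $\kappa$, $\theta\in[0,1/2]$ and $\mathbf p$, there are i.i.d. inputs $\mathbf R_j$ as in (4.2) for which the following hold a.s.*

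*(a) All coordinates other than the $g_k$ are $O(e^t)$.*

*(b) For all large $j$, (4.1) holds and all firings of cycle $j+2$ are $\omega_j$-firings.*

**Proof.** Condition on a path of the clock that satisfies (3.1) and Proposition 3.1. Then $L_j=t_j+O(1)$, and $L_{j+1}\ge2L_j$ for large $j$. Define the alternating phases
$$I_j=[t_j+T,\ t_j+2L_j/3],\qquad I_j'=[t_j+2L_j/3,\ t_{j+1}+T].$$
By (C1) and (C2), for large $j$,
$$v(t)\ge e^{t/20}\ \text{ on } I_j,\qquad b(t)\ge e^{t/20}\ \text{ on } I_j'. \tag{4.4}$$

*Inputs.* The bits change only when $b=0$. At such times they behave as if resampled, with the means (4.2), at the points of independent Poisson processes. The rates are $2$ for $r_{-1}$, $1+\theta$ for $r_0$, and $1$ for the others.

Let $R_{j,k}$ be the last sample of $r_k$ in cycle $j$, or an independent sample if there is none. These vectors are i.i.d. with the law (4.2). By (C3) and the Borel–Cantelli lemma, every bit is resampled in every late cycle. Hence $\mathbf r=\mathbf R_j$ throughout $I_j'$ for large $j$.

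*Separation of the phases.* Put $Q=1+\kappa+\sum_i|x_i|+\sum_i(y_i+|z_i|)$. Consider the expressions in square brackets in the last four rows of the table, with the terms $-v$ and $-b$ omitted. The sum of their absolute values is at most $C_1Q$, where the positive integer $C_1$ does not depend on $\kappa$ or $\alpha$. Fix $\alpha=40C_1$.

Each register transition changes $Q$ by at most 1, so $e^{-t/40}Q(t)$ is a nonnegative supermartingale. Thus $Q=O(e^{t/40})$ a.s. With (C1) this proves (a).

By (4.4), for large $j$ the register transitions containing $-v$ have rate zero on $I_j$, and those containing $-b$ have rate zero on $I'_j$. Consequently:

- On $I_j'$, the register $\mathbf x$ equals $\mathbf x_j$. Each $z_i$ moves only toward $\phi_i(\mathbf x_j,\mathbf R_j)$, and each $y_i$ moves only toward $0$.
- On $I_{j+1}$, the register $\mathbf z$ is constant. Each $y_i$ can only increase, and only while $y_i<z_i$. Each $x_i$ moves only toward the current value of $(\mathbf y\mathbf B)_i$.

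It follows that $Q$ grows by at most a constant factor within each phase. So $\log Q=O(j)=o(L_j)$ on $I_j\cup I_j'$.

*Completion of the updates.* Consider an interval of length $L_j/10$ on which a register has a constant target, moves only toward it, and has its term $v$ or $b$ equal to zero. The distance to the target is then a pure death process with individual rate $1/\alpha$. The probability that these conditions hold, that the distance starts below $e^{L_j/(20\alpha)}$, and that it fails to reach zero is at most $e^{-L_j/(20\alpha)}$. This bound is summable in $j$.

By (C3), the Borel–Cantelli lemma and the bound on $Q$, the following therefore hold for all large $j$.

1. By the end of $I_j'$, we have $\mathbf z=\boldsymbol\phi(\mathbf x_j,\mathbf R_j)$ and $\mathbf y=\mathbf 0$.
2. By time $t_{j+1}+3L_{j+1}/10$, we have $\mathbf y=\mathbf z^+$.
3. By time $t_{j+1}+2L_{j+1}/5$, we have $\mathbf x=\mathbf z^+\mathbf B$.

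The values in items 2 and 3 persist to the end of $I_{j+1}$, and $\mathbf x$ is constant on $I'_{j+1}$. This proves (4.1).

Once $\mathbf y=\mathbf z^+$, (P2) shows that the pointer jumps to $\omega_j$ at rate 1 and cannot leave it during $I_{j+1}$. By the Borel–Cantelli lemma, for large $j$ it arrives by time $t_{j+1}+2L_{j+1}/5$. By (C3), all seedings of cycle $j+1$ then go to $b_{\omega_j}$.

Finally, $b>0$ throughout $I_{j+1}'$, and by (C4) this interval contains all firings of cycle $j+2$. They are therefore $\omega_j$-firings. $\square$

Let $n_k(t)$ be the number of cycles begun by time $t$ that contain a $k$-firing, and let $n(t)=\sum_{k=1}^Kn_k(t)$.

**Proposition 4.3.** *Almost surely on $\{n(t)\to\infty\}$, assertion (i) of Theorem 2.1 holds, and the allocation proportions at time $t$ equal*
$$\frac{(n_1(t),\dots,n_K(t))}{n(t)}+o(1).$$

**Proof.** Let $F_k(t)$ be the sum of $e^{-s}$ over the times $s\le t$ of $k$-firings. By (C4) and (3.1), the sum of $e^{-s}$ over all firings of cycle $j$ tends to $Ww$. Every late cycle has firings of one letter only. Hence
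$$F_k(t)=Ww\,n_k(t)+o(n(t))+O(1),\qquad F_k(t)=O(\log t).$$

Condition on all coordinates other than the $g_k$. Then $g_k$ is a Yule process with immigration at given times. The process $e^{-t}g_k(t)-F_k(t)$ is a martingale with second moment $\int_0^te^{-s}F_k(s)\,ds$. This is bounded, so the martingale converges. When $n(t)\to\infty$ we obtain
$$g_k(t)=e^t\big(Ww\,n_k(t)+o(n(t))\big).$$

By Proposition 4.2(a), every type $i>K$ has count and rate $O(e^t)$. A counting process is a.s. at most a constant times one plus its compensator, so these types are drawn $O(e^t)$ times by time $t$.

Type $k\le K$ has count $\alpha g_k(t)$. It has been drawn $g_k(t)$ times, less the number of $k$-firings, which is $O(e^t)$. Since $e^t=o(\sum_kg_k(t))$, both assertions follow. $\square$

**Proof of Theorem 2.1.** By Proposition 4.2, the sequence $(\mathbf x_j)$ eventually coincides with a run of (4.1) started at some index from some integer state. There are countably many such starting points. So every almost sure statement in Proposition 4.1 applies to $(\mathbf x_j)$, even though the time of the last error is not a stopping time.

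In particular, $U$ is defined and its law $\Lambda$ has no atoms. The clock, the bit $r_{-1}$ and the registers of the source form a Markov process that does not involve $\kappa$, $\theta$ or $\mathbf p$. Hence $\Lambda$ does not depend on these parameters.

Since $\Lambda$ has no atoms, there is a measurable function $\tilde{\boldsymbol\gamma}$ of $U$ with the same law as $\boldsymbol\gamma$. Subdivide each interval $[i,i+1]$ so finely that, with probability at least $1-2^{-i}$, the oscillation of $\tilde{\boldsymbol\gamma}(\cdot,\mathbf p)$ on every piece is at most $2^{-i}$ for all $\mathbf p$. List the division points as $\sigma_1<\sigma_2<\cdots$. Then a.s.
$$\sup_{\mathbf p}\ \sup_{\sigma_m\le s\le\sigma_{m+1}}\|\tilde{\boldsymbol\gamma}(s,\mathbf p)-\tilde{\boldsymbol\gamma}(\sigma_m,\mathbf p)\|\to0. \tag{4.5}$$

A measurable map from $\{0,1\}^\infty$ to a separable metric space is a limit in $\Lambda$-probability of maps depending on finitely many coordinates. So there is a continuous function $\mathbf f_m:[0,1]^K\to\Delta$, determined by $U_1,\dots,U_{\nu_m}$, such that
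$$\mathsf P\Big(\sup_{\mathbf p}\|\mathbf f_m(\mathbf p)-\tilde{\boldsymbol\gamma}(\sigma_m,\mathbf p)\|>1/m\Big)\le2^{-m}.$$
Keeping $\mathbf f_m$ fixed, enlarge $\nu_m$ so that $\nu_m\ge m^4$ and each of the finitely many possible functions $\mathbf f_m$ varies by at most $1/m$ over distances $\nu_m^{-1/4}$.

Define $\psi_m(U_1,\dots,U_{\nu_m};\hat{\mathbf p})$ as follows. Take a block of $m$ letters whose frequency vector is within $2K/m$ of $\mathbf f_m(\hat{\mathbf p})$, and repeat it $m!$ times. This defines a plan. Choose $\kappa$ and $\theta$ by (P4). If $\boldsymbol\gamma$ is nonrandom and computable, all these choices can be made computably, which gives the last assertion of the theorem.

Fix $\mathbf p$. By (P4) and the Borel–Cantelli lemma, the block used in the $m$th word has frequency vector $\tilde{\boldsymbol\gamma}(\sigma_m,\mathbf p)+o(1)$ a.s. That word has length $m\cdot m!$, while all earlier letters number $m!+O(1)$. So at the end of the $m$th word, the overall frequency vector is $\tilde{\boldsymbol\gamma}(\sigma_m,\mathbf p)+o(1)$.

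Within the $m$th word, the overall frequency vector is a convex combination of its value at the end of the previous word and the frequency vector of the current block, up to a negligible incomplete block. By (4.5) it equals $\tilde{\boldsymbol\gamma}(\sigma_m,\mathbf p)+o(1)$ uniformly over the word.

By Proposition 4.2(b), the same holds for $(n_1(t),\dots,n_K(t))/n(t)$, and $n(t)\to\infty$. Proposition 4.3 gives (i).

Let $m(n)$ be the index of the word containing the last nonzero letter counted at the time of the $n$th draw. For large $n$, $m(n)$ increases by steps of at most one, and it tends to infinity. Proposition 4.3 and (4.5) give (ii) with $s_n=\sigma_{m(n)}$. $\square$

**Remark 4.1.** Constant row sums do not restore a limit theory. Add a type $d+1$, initially empty, whose draws add one ball of that type only. Choose the rest of the new column so that all row sums equal 1. In continuous time the old types are unaffected.

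The new count is $N'(t)+G(t)$, where $N'$ counts draws of the new type, and $G(t)\le-e^t$ eventually by Proposition 4.3. Since $G$ is bounded above, comparison with a Yule process gives $N'(t)=O(e^{t/\alpha})$. So the new type is drawn only finitely often, and Theorem 2.1(ii) also holds for this balanced urn.

## Appendix A. Basic results for jump processes

**Lemma A.1.** *Let $Z\ge0$ be a pure jump process with $Z(0)=z\ge1$ and jumps bounded by $C_0$. Suppose that, up to a stopping time $\tau\le\infty$, it has drift $\beta Z$ with $\beta\ne0$ and jump rate at most $C_0Z$. Let $0<\delta<1$. With probability at least $1-Cz^{-\delta}$, where $C=C(\beta,C_0)$:*

*(a) $Z(s)\le z^{1+\delta}e^{\beta s}$ for all $s\le\tau$;*

*(b) $\frac12ze^{\beta s}\le Z(s)\le\frac32ze^{\beta s}$ for all $s\le\tau$ such that $ze^{\beta s}\ge z^\delta$.*

**Proof.** The process $V(s)=e^{-\beta(s\wedge\tau)}Z(s\wedge\tau)$ is a nonnegative local martingale, and the maximal inequality gives (a). Moreover,
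$$\mathsf E\langle V\rangle_s\le C_0^3\,z\int_0^se^{-\beta t}\,dt\le Cz^{2-\delta}$$
in the range of (b). Doob's inequality gives (b). $\square$

The next lemma is a standard form of the fluid limit of Kurtz (1970).

**Lemma A.2.** *Let $\mathbf Z$ have finitely many jumps $\mathbf J_i$, with rates $\lambda_i(\mathbf Z)^+$ for affine forms $\lambda_i$, and let $\mathbf Z(0)=M\mathbf z_0$ with $M\ge1$. Let $\bar{\mathbf z}$ solve*
$$\dot{\mathbf z}=\mathbf F(\mathbf z):=\sum_i\mathbf J_i\big(\lambda_i(\mathbf z)-\lambda_i(\mathbf 0)\big)^+$$
*from $\mathbf z_0$. Then for each $T$,*
$$\mathsf P\Big(\sup_{s\le T}\|\mathbf Z(s)/M-\bar{\mathbf z}(s)\|>M^{-1/4}\Big)\le CM^{-1/2}.$$

**Proof.** Linear growth of the rates gives $\mathsf E\|\mathbf Z(s)\|\le CM$ on $[0,T]$. The martingale part of $\mathbf Z/M$ therefore has second moment at most $C/M$. The drift of $\mathbf Z/M$ is $\mathbf F(\mathbf Z/M)+O(1/M)$, and $\mathbf F$ is globally Lipschitz. The inequalities of Gronwall and Doob complete the proof. $\square$

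## Appendix B. Counter automata

**Proof of Proposition 4.1.** *Step 1: automata as recurrences.* A counter automaton has finitely many lines and finitely many counters with values in $\mathbb N$. At each line it inspects finitely many binary flags, including the zero tests of its counters. According to their values, it changes each counter by at most one, prints a letter in $\{0,\dots,K\}$, and moves to a new line. Decrementing a zero counter has no effect, and the letter $0$ means that nothing is printed.

We use two automata.

- The *source* has the input $R_{j,-1}$ as an extra flag. It prints nothing, but each of its lines *shows* one of the symbols $0$, $1$, $\#$ and blank.
- The *main automaton* has as extra flags the inputs $R_{j,0},\dots,R_{j,K}$, the symbol shown by the source, and the test $c_1\le\kappa$ for one counter $c_1$.

Encode each automaton as follows. Split every line into a waiting state, which does nothing, followed by an acting state. Number the states $0,\dots,S-1$, with state $0$ a waiting state.

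If there are $f$ flags, the integer $q=1+2^fs+\sum_{i=1}^f2^{i-1}\chi_i$ records the state $s$ and the flags $\chi_i$ observed at the previous step. It determines the next state $\operatorname{next}(q)$, the counter increments $\eta_c(q)$ and the indicators $\operatorname{print}_k(q)$, $1\le k\le K$. Extend these functions, and the indicators of the symbols shown, by zero outside $[1,2^fS]$.

The vector $\mathbf x$ consists of the two codes $q$, the counters $c$, and output coordinates $x_{[1]},\dots,x_{[K]}$. They are updated by
$$q'=1+2^f\operatorname{next}(q)+\sum_i2^{i-1}\chi_i,\qquad c'=c^++\eta_c(q),\qquad x_{[k]}'=\operatorname{print}_k(q), \tag{B.1}$$
where the $\chi_i$ are now the current flags, and the zero test is $\mathbb I\{c\le0\}$.

From any integer vector, each automaton is in a waiting state after at most one step. From then on it executes its lines correctly, with counter values $c^+$, because the waiting step refreshes the flags.

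We have $\mathbb I\{c\le l\}=(l+1-c)^+-(l-c)^+$. Also, every function $\varphi$ on $\mathbb Z$ supported in $[1,N]$ satisfies
$$\varphi(q)=\sum_{i=0}^{N+1}\big(\varphi(i+1)-2\varphi(i)+\varphi(i-1)\big)(i-q)^+ .$$
Hence (B.1) has the form (4.1), with the affine forms
$$1,\quad i-q\ \ (i\ge0),\quad c,\quad -c,\quad 1-c,\quad \kappa-c_1,\quad \kappa+1-c_1,\quad R_{j,k}.$$
Adjoin $\phi_0=\sum_kx_{[k]}$ and $\phi_k=1-x_{[k]}$ for $1\le k\le K$. Then (P1) and (P2) hold, and the source is a closed subsystem.

*Step 2: recovery from an arbitrary state.* A *loop program* is built from basic statements by concatenation and by loops of the form "repeat $c$ times". With the statements that clear, increment and copy counters, loop programs compute all primitive recursive functions (Meyer and Ritchie, 1967).

Implement each loop with a private counter that is loaded on entry, decremented once per repetition, and not touched by the body. By induction on the structure, the program reaches its end from every line and all counter values, provided each basic statement does.

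This proviso is clear for clearing, incrementing and copying. It is also clear for reading an input, printing, showing a symbol, and loading $\kappa$ by counting up in $c_1$.

Each of our automata repeats a loop program forever. Each repetition, or *pass*, begins by clearing all counters except those declared persistent. Only the first pass can therefore be abnormal.

*Step 3: the source.* The source has one persistent counter, interpreted as a finite binary string through bijective base 2 notation. In each pass it appends a fresh fair bit, obtaining a string of some length $n$. It then shows $\#$ followed by the $n$ bits. Each symbol is shown for at least $n$ steps and is followed by a blank for at least $n$ steps.

The strings at the ends of the passes converge to an infinite sequence $U$. All but finitely many of its bits are fresh fair bits, so its law has no atoms. This proves (P3).

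Give the main automaton one more basic statement, $\operatorname{ask}(i)$. It copies $i$ into a counter and waits for $\#$. It then decrements the counter at each subsequent bit shown, and returns the bit at which the counter is zero. If a new $\#$ appears first, it starts again.

While counting, it looks at the source at bounded intervals. Since $n\to\infty$, eventually no symbol is missed and the strings are longer than $i$. Thus $\operatorname{ask}$ terminates from every state, and all sufficiently late calls return $U_i$.

*Step 4: the main automaton.* Given a binary sequence $(\epsilon_i)_{i\ge1}$, define $\theta\in[0,1/2]$ by
$$p_0:=\frac\theta{1+\theta}=\sum_{i\ge1}\epsilon_i4^{-i}.$$
The main automaton has two persistent counters, holding $\ell$ and $m-1$. Its pass is the following.

1. Increase $\ell$ by one. Read $100^\ell$ inputs $R_{j,0}$, and find a binary string $\epsilon'$ of length $\ell$ for which $\sum_{i\le\ell}\epsilon_i'4^{-i}$ is closest to their mean.
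2. Load $\kappa$. Simulate $\ell$ steps of the $\kappa$th oracle Turing machine on input $m$, with $\epsilon'$ on its oracle tape.
3. If the machine has halted with the code of a table $(\nu,\psi)$, ask for $U_1,\dots,U_\nu$. Read $\nu$ inputs for each treatment and form their means $\hat{\mathbf p}$. Print $\psi(U_1,\dots,U_\nu;\hat{\mathbf p})$ and increase $m$ by one.

Simulation for a given number of steps is primitive recursive, as are the other calculations. So this pass is a loop program. Inputs are read at times determined by the past, so the successive values read from each coordinate are i.i.d.

The first $\ell$ terms of the series for $p_0$ have sum within $4^{-\ell}/3$ of $p_0$. Distinct sums of length $\ell$ are at least $4^{-\ell}$ apart. Hence $\epsilon'$ is correct whenever the sample mean is within less than $4^{-\ell}/6$ of $p_0$. By Chebyshev's inequality this fails with probability at most $9(16/100)^\ell$. So a.s. the oracle is read correctly in all late passes.

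For an arbitrary plan, let $(\epsilon_i)$ list the codes of its tables in unary, separated by zeros. Let $\kappa$ be the index of a machine that returns the $m$th code. For a computable plan, one may instead take $\epsilon_i\equiv0$, so that $\theta=0$, and let $\kappa$ be the index of a machine computing the plan.

In both cases $\ell\to\infty$, so each simulation eventually halts within its allowance. From some point on, the automaton therefore uses the correct tables, once each and in order, with the correct bits of $U$.

Finally, the probability that the correct $m$th table is used with $\|\hat{\mathbf p}-\mathbf p\|>\nu_m^{-1/4}$ is at most $K\nu_m^{-1/2}\le K/m^2$. The Borel–Cantelli lemma gives (P4). $\square$

## References

Athreya, K. B. and Karlin, S. (1968). Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.* **39** 1801–1817.

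Bai, Z. D. and Hu, F. (2005). Asymptotics in randomized urn models. *Ann. Appl. Probab.* **15** 914–940.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités* **33** 1–68.

Blackwell, D. and Dubins, L. E. (1983). An extension of Skorohod's almost sure representation theorem. *Proc. Amer. Math. Soc.* **89** 691–692.

Bournez, O. and Pouly, A. (2020). A universal ordinary differential equation. *Log. Methods Comput. Sci.* **16**(1).

Cummings, R., Doty, D. and Soloveichik, D. (2016). Probability 1 computation with chemical reaction networks. *Nat. Comput.* **15** 245–261.

Hellouin de Menibus, B. and Sablik, M. (2018). Characterization of sets of limit measures of a cellular automaton iterated on a random configuration. *Ergodic Theory Dynam. Systems* **38** 601–650.

Hu, F. and Rosenberger, W. F. (2006). *The Theory of Response-Adaptive Randomization in Clinical Trials.* Wiley.

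Janson, S. (2004). Functional limit theorems for multitype branching processes and generalized Pólya urns. *Stochastic Process. Appl.* **110** 177–245.

Janson, S. (2024). Almost sure and moment convergence for triangular Pólya urns. arXiv:2402.01299.

Kurtz, T. G. (1970). Solutions of ordinary differential equations as limits of pure jump Markov processes. *J. Appl. Probab.* **7** 49–58.

Laruelle, S. and Pagès, G. (2013). Randomized urn models revisited using stochastic approximation. *Ann. Appl. Probab.* **23** 1409–1436.

Meyer, A. R. and Ritchie, D. M. (1967). The complexity of loop programs. *Proc. 22nd ACM National Conference* 465–469.

Popov, S., Shcherbakov, V. and Volkov, S. (2022). Linear competition processes and generalized Pólya urns with removals. *Stochastic Process. Appl.* **144** 125–152.

Siegelmann, H. T. (1999). Stochastic analog networks and computational complexity. *J. Complexity* **15** 451–475.

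Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *J. Comput. System Sci.* **50** 132–150.

Soloveichik, D., Cook, M., Winfree, E. and Bruck, J. (2008). Computation with finite stochastic chemical reaction networks. *Nat. Comput.* **7** 615–633.

Vasić, M., Soloveichik, D. and Khurshid, S. (2020). CRN++: Molecular programming language. *Nat. Comput.* **19** 391–407.

Zhang, L.-X. (2016). Central limit theorems of a recursive stochastic algorithm with applications to adaptive designs. *Ann. Appl. Probab.* **26** 3630–3658. arXiv:1602.05708.

Zhang, L.-X., Hu, F. and Cheung, S. H. (2006). Asymptotic theorems of sequential estimation-adjusted urn models. *Ann. Appl. Probab.* **16** 340–369.

Zhang, L.-X., Hu, F., Cheung, S. H. and Chan, W. S. (2011). Immigrated urn models: theoretical properties and applications. *Ann. Statist.* **39** 643–671.
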